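# The Maximal Number of Regions of Fixed-Width Recurrent Spiking Networks Is Stretched Exponential in the Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the constant regions of recurrent discrete-time leaky integrate-and-fire networks with static input, first-layer width $n$ and latency $T$. For all weights and both leak factors, there are at most $2^{O(n^2T^{1/3}\log(2nT))}$ regions. Once $n$ exceeds an absolute constant, some networks have $2^{T^c}$ regions, where $c>0$ is absolute and $T$ is large. The polynomial bound known without recurrence therefore fails. If the network may also receive one fixed binary spike train, the upper bound still holds and $2^{\Omega(T^{1/3})}$ regions are attained. Without this train the exact exponent remains open.

The construction also shows that a Lipschitz function can be approximated within $\varepsilon$ by a bounded number of neurons at latency polylogarithmic in $1/\varepsilon$ if and only if it has polynomial-size circuits. This covers the real-analytic functions. All constructions use exact real arithmetic, with weights and a membrane leak that depend on $T$.

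## 1 Introduction

A spiking neural network computes over time, so its latency $T$ is a resource alongside its width. On static inputs it realizes a piecewise constant function, and the number of constant regions measures what this resource buys.

For the discrete-time leaky integrate-and-fire (LIF) model without recurrent connections, [Nguyen et al., 2025] proved that $n$ first-layer neurons create at most $((T^2+T+2)/2)^n$ regions. The thesis draft [Herrmann] adds a decaying input current and recurrent connections within each layer. It aims to replace neurons by latency in approximation, and to carry over the quadratic growth in $T$. It describes the shape of the regions but proves no bound on their number beyond the trivial $2^{nT}$.

We show that the maximal number of regions is neither polynomial nor exponential in $T$. For every sufficiently large fixed width and large $T$, its logarithm lies between $T^c$ and $O(T^{1/3}\log T)$. If one fixed spike train, a *pacemaker*, is allowed as an additional input, the logarithm lies between $\Omega(T^{1/3})$ and $O(T^{1/3}\log T)$. As in [Nguyen et al., 2025], the maximum is over all networks of the given width and latency. Our lower bounds use exact arithmetic and a membrane leak that tends to $1$ as $T$ grows.

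The closest results we know concern related dynamical systems. [Lima and Ugalde, 2006] bound the number of itineraries of discrete-time regulatory networks polynomially when the contraction is strong enough. Zero-entropy theorems for piecewise isometries [Buzzi, 2001] and conformal non-expanding maps [Kruglikov and Rypdal, 2006] give subexponential growth for each fixed map, without a rate uniform in the parameters. For spiking networks with time-varying input, [Kranzlmüller et al., 2026] work with the bound $2^{nT}$.

Section 2 fixes the model. Section 3 shows that a leaky neuron can store many bits and derives the approximation theorems. Section 4 proves the bounds on the number of regions, and Section 5 lists what remains open.

## 2 Motivation and definitions

### 2.1 Motivation

The following informal account explains the exponent $1/3$. A neuron can only add fixed weights to its potential, let it decay, and compare it with a threshold. Nothing is amplified. However, a spike pattern of length about $m$ can nearly cancel itself, and such patterns produce $m$ different orders of magnitude. A potential can therefore hold $m$ bits, each of which takes about $m$ steps to read.

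A static input flows into the membrane at every step. Before its next digit can be tested, all known digits must be replayed to cancel this flow. That costs $m^2$ steps per digit, and $m^3$ steps for $m$ digits. The upper bound shows that both costs are essentially unavoidable.

### 2.2 Definitions

We write $H=\mathbb 1_{[0,\infty)}$, take logarithms to base 2, and put $0^0=1$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** The first layer of a **recurrent discrete-time LIF-SNN** (r. d.t. LIF-SNN) $\Phi$ with input $x\in\mathbb R^d$, **width** $n$ and **latency** $T$ evolves for $t\in[T]$ by

$$
\begin{aligned}
i(t)&=\alpha i(t-1)+Wx+Vs(t-1)+vz(t-1),\\
p(t)&=\beta u(t-1)+i(t)+b,\\
s(t)&=H(p(t)-\vartheta 1_n),\\
u(t)&=p(t)-\vartheta s(t).
\end{aligned}
$$

Here $s(0)=0$, $\alpha,\beta\in[0,1]$ and $\vartheta>0$. The parameters $W\in\mathbb R^{n\times d}$, $V\in\mathbb R^{n\times n}$ and $v,b,u(0),i(0)\in\mathbb R^n$ are arbitrary. The **pacemaker** $z(0),\dots,z(T-1)\in\{0,1\}$ does not depend on $x$.

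Further layers obey the same equations with their own parameters, and with a linear function of the preceding layer's spikes at time $t$ in place of $Wx+vz(t-1)$. The network **realizes**

$$R(\Phi)(x)=\sum_{t=1}^T a_t\big(W^{\rm out}s^{\rm last}(t)+b^{\rm out}\big),\qquad a_t\in\mathbb R .$$

If $v=0$, the network has **direct encoding**. This is the model of [Herrmann]. If $v$ is unrestricted, we call the network **paced**.

**Definition 2.2.** The **constant regions** of $\Phi$ are the nonempty level sets of $R(\Phi)$. Let $N(n,T)$ be their maximal number over all networks with direct encoding, first-layer width $n$ and latency $T$, of any depth and input dimension. Define $N_p(n,T)$ in the same way for paced networks.

Both quantities are nondecreasing in $n$ and $T$, since we can add idle neurons and put $a_t=0$. The number of constant regions is at most the number of spike trains of the first layer.

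We will also start the layer in the middle of a run, so the next lemma allows any $s(0)\in\{0,1\}^n$. It rearranges Lemma 2.1 of [Herrmann]. For $\xi=(u,i,y)\in\mathbb R^3$ define a linear form $\varphi_t(\xi):=P(t)$ by

$$P(0)=u,\quad I(0)=i,\quad I(t)=\alpha I(t-1)+y,\quad P(t)=\beta P(t-1)+I(t). \tag{1}$$

**Lemma 2.1.** *Let $\xi_j=(u_j(0),i_j(0),(Wx)_j)$ and $\kappa(r)=\sum_{a=0}^r\alpha^a\beta^{r-a}$. Then*

$$p_j(t)-\vartheta=\varphi_t(\xi_j)-\theta_j(t;s),$$

*where for any binary train $\sigma$*

$$\theta_j(t;\sigma):=\vartheta-b_j\sum_{k=1}^t\beta^{t-k}-\sum_{k=0}^{t-1}\kappa(t-1-k)\big(V\sigma(k)+vz(k)\big)_j+\vartheta\sum_{k=1}^{t-1}\beta^{t-k}\sigma_j(k).$$

*Proof.* Unrolling the recursions gives

$$i_j(t)=I(t)+\sum_{k=0}^{t-1}\alpha^{t-1-k}(Vs(k)+vz(k))_j,$$
$$p(t)=\beta^tu(0)+\sum_{k=1}^t\beta^{t-k}(i(k)+b)-\vartheta\sum_{k=1}^{t-1}\beta^{t-k}s(k).$$

Substitute the first formula into the second. □

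A **scale** is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$. A **signed sum** of $c_1,\dots,c_D$ is a number $\langle e,c\rangle$ with $e\in\{-1,0,1\}^D$. The following lemma is due to Goemans, see [Radzik, 1998].

**Lemma 2.2.** *The signed sums of $D$ real numbers meet at most $CD\log(2D)$ scales.*

*Proof.* Choose a signed sum from every second scale that is met. This gives positive numbers $a_k=\langle e_k,c\rangle$, $k\in[q]$, with $a_{k+1}>2a_k$. Their $2^q$ subset sums are distinct, and hence so are those of the vectors $e_k$. The latter lie in $\{-q,\dots,q\}^D$. Thus $2^q\le(2q+1)^D$, which gives $q\le CD\log(2D)$. □

## 3 Structure of computations in r. d.t. LIF-SNNs

[Nguyen et al., 2025] approximate Lipschitz functions on $[0,1]^d$ within $\varepsilon$ using $O(\varepsilon^{-d})$ neurons and one time step. [Herrmann] and [Fono et al.] study how recurrence reduces the size for differentiable functions. The construction in [Herrmann] turns the input into a spike count, which makes the latency polynomial in $1/\varepsilon$. We extract digits instead.

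**Theorem 3.1.** *There are absolute constants $n_*,C$ such that, for every $m\ge2$, the identity on $[0,1]$ is uniformly approximated by a single layer of width $n_*$*

1. *within $3\cdot2^{-m}$ at latency at most $Cm^3$, if the layer is paced;*
2. *within $3(3/4)^m$ at latency at most $m^C$, with direct encoding.*

For general functions we need a measure of complexity. Let $G_k=2^{-k}\{0,\dots,2^k-1\}$, with elements written in $k$ bits. For $f:[0,1]^d\to[0,1]$, let $S_f(k)$ be the least size of a Boolean circuit that maps each $x\in G_k^d$ to an element of $G_k$ within $2^{1-k}$ of $f(x)$.

**Theorem 3.2.** *For every $d$ there are $n_d,C_d$ with the following properties. Let $f:[0,1]^d\to[0,1]$ be $\Gamma$-Lipschitz in the maximum norm, and let $k\ge1$.*

1. *A single layer with direct encoding, width $n_d$ and latency at most $(2k+S_f(k))^{C_d}$ approximates $f$ uniformly within $(\Gamma+1)2^{1-k}$.*
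2. *If a network of any depth, paced or not, with $M$ neurons in total and latency $T$ approximates $f$ uniformly within $2^{-k}$, then $S_f(k)\le(2kMT)^{C_d}$.*

**Corollary 3.1.** *Let $f$ be as in Theorem 3.2.*

1. *A network with $M$ neurons, latency $T$ and error $\varepsilon\le1/2$ can be replaced by a single layer with direct encoding, width $n_d$, latency polynomial in $MT\log(1/\varepsilon)$ and error at most $4(\Gamma+1)\varepsilon$.*
2. *A bounded number of neurons and latency $(\log(1/\varepsilon))^{O(1)}$ suffice for all small $\varepsilon$ if and only if $S_f$ is polynomially bounded. This holds whenever $f$ is real-analytic near $[0,1]^d$.*

For recurrent networks with piecewise linear activations, real weights are known to act like circuit descriptions [Siegelmann and Sontag, 1994], and fixed width suffices for approximation [Abadie et al., 2026]. Those networks pass real numbers between neurons and can amplify them. LIF neurons can do neither, and the work below consists in building a memory without these operations.

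We first hide the neurons behind a more convenient model.

**Definition 3.1.** A **register machine** with leak $\gamma\in(0,1)$ has finitely many states $q$, a vector $\rho$ of real registers, and a **score**. The score is a fixed word $z_1z_2\dots$ over a finite alphabet. In step $k$ the machine observes $o(k)=(H(\rho(k)),z_k)$ and updates

$$q(k+1)=\delta(q(k),o(k)),\qquad \rho(k+1)=\gamma\rho(k)+(1-\gamma)(x,0,\dots,0)+a(q(k),o(k)).$$

The first $d$ registers are the **input registers** and start at $(1-\gamma)x$. The others start at arbitrary constants. The **result** is $\sum_kw_k\,\omega(q(k),o(k))$, with real $w_k$ and a binary function $\omega$. The **size** is the total number of states, registers and letters. The real constants do not count towards it.

**Lemma 3.1.** *The result of $k$ steps of a register machine with binary score is realized by a single paced layer with latency $2k+1$, whose width depends only on the size of the machine. If the machine has no score, direct encoding suffices.*

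*Proof.* Take $\alpha=0$, $\beta=\sqrt\gamma$, $\vartheta=1$ and $z(0)=0$. We use four kinds of neurons.

1. *Integrators.* A self-weight $\beta$ cancels the reset. So $P=p-1$ can be made to satisfy $P(t)=\beta P(t-1)+(\text{input at time }t)$, with arbitrary weights, bias and $P(0)$. The neuron emits $H(P(t))$.
2. *Echoes.* Let $e$ be a spike train with $e(0)=0$. A neuron with weight $1$ from $e$, no bias and $u(0)=0$ emits $\bar e(t)=e(t-1)$, and its potential always returns to $0$.
3. *Gates.* Give an integrator the initial value $c$ and the input $\sum_ew_e(e(t-1)-\beta\bar e(t-1))+(1-\beta)c$. By induction $P(t)=\sum_ew_ee(t-1)+c$. It is therefore a memoryless threshold gate.
4. *The starter.* A neuron with $u(0)=1/\beta$ and no input fires at time $1$ only.

Each register is an integrator. Each state and each pair $(q,o)$ gets a gate, as in the classical simulation of finite automata [Minsky, 1967]. The pacemaker and all neurons other than echoes get an echo. Put $z(2k)=z_k$, and $z=0$ at odd times.

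The gate of $(q,o)$ fires if, one step earlier, the gate of $q$ fired and the registers and pacemaker showed $o$. The gate of $q'$ fires if, one step earlier, a gate $(q,o)$ with $\delta(q,o)=q'$ fired. The gate of the initial state is also triggered by the starter.

The gate of $(q,o)$ feeds the registers with weights $a(q,o)$. Input register $j$ receives $(1-\beta)x_j$ at each time and has $P(0)=0$. Every other register has $P(0)=\rho_j(1)/\gamma$.

By induction, the registers equal $\rho(k)$ at time $2k$. The only gate firing at time $2k$ is that of $q(k)$, and the only one at time $2k+1$ is that of $(q(k),o(k))$. The decoder sums the gates with $\omega(q,o)=1$, using $a_{2k+1}=w_k$. □

In the next lemma, to *simulate* a machine means to produce, for each $x\in[0,1]^d$, the result that it gives for some starting values of its input registers in $[0,1]$.

**Lemma 3.2.** *Consider $k$ steps of a register machine.*

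1. *They are simulated in $Ck$ steps by a machine with binary score.*
2. *Suppose a Turing machine computes the $t$-th letter of the score from $t$ and a parameter string in space $\sigma\ge\log(2k)$, counting its input. Then they are simulated in $2^{C\sigma}$ steps by a machine without score.*

*The new size and $C$ depend only on the old size and, in part 2, on the Turing machine.*

*Proof.* Stretch each step into $Z$ steps with leak $\gamma^{1/Z}$. Observe the signs in the first of these steps and keep them in the state. Add $a(q,o)$ and produce the output bit in the last. This reproduces the original update exactly, and the input registers start at $(1-\gamma^{1/Z})x$.

For part 1, take $Z$ constant and transmit each letter in binary during its $Z$ steps.

For part 2 we build counters from the phases of oscillators, an idea from [Maass, 1996]. Write $\lambda$ for the new leak and let $B\ge2$. A *timer* is a register with value $\lambda^{B-1}-\lambda^e$, where $e\le B-1$ is an integer. Adding $(1-\lambda)\lambda^{B-1}$ in each step increases $e$ by one. The timer *ticks* when its value is nonnegative, that is, when $e=B-1$. In that step we also add $\lambda^B-\lambda^{e'}$, with $e'\in\{-1,0,1\}$ chosen by the finite control. The next tick then follows after exactly $B-e'$ steps.

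Fix a master timer that always has period $B$. The delay of another timer relative to it is a counter with values in $\{0,\dots,B-1\}$. The counter is zero when the two ticks coincide. It is increased or decreased by lengthening or shortening one period. So each master period executes one instruction of a counter machine, and the initial counter values are arbitrary.

A halting computation in space $\sigma$ takes $2^{O(\sigma)}$ steps. A fixed counter machine simulates it with values and running time $2^{O(\sigma)}$, by storing each half of the tape as an integer [Minsky, 1967]. The parameter string is an initial counter value, and another counter keeps $t$. Choose $B$ and $Z$ of size $2^{O(\sigma)}$ so that every letter is ready within $Z-1$ steps. One more timer, of period $Z$, marks the last step of each stretch. □

The memory will be built from the following objects.

**Definition 3.2.** A **ladder** with $m$ rungs and length $L$ at leak $\gamma$ consists of polynomials $P_1,\dots,P_m$ of degree less than $L$, with integer coefficients in $[-13,13]$, such that

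$$\mu:=\gamma^L\in[\tfrac12,\tfrac34],\qquad r_j:=P_j(\gamma)>0,\qquad r_{j+1}\le r_j/4 .$$

**Lemma 3.3.** *For every $m$ there is a ladder with $m$ rungs, $L=3m$ and $\mu=1/2$.*

*Proof.* If the differences of a finite set $A\subset\mathbb R$ meet $q$ scales, then $|A|\le2^q$. Indeed, suppose its diameter lies in $[2^k,2^{k+1})$. Then $A$ is covered by two half-open intervals of length $2^k$. The differences within each part miss this scale, so induction on $q$ applies.

Take $\gamma=2^{-1/L}$, which has degree $L$ over $\mathbb Q$. The $2^L$ numbers $\sum_{a<L}e_a\gamma^a$ with $e_a\in\{0,1\}$ are distinct. Their differences therefore meet at least $L=3m$ scales. Choose a difference from every third of these scales, in decreasing order. □

A pacemaker can supply this ladder, but we do not know how a network could compute it. The next ladder is longer and explicit. Its rounding step is in the spirit of noise shaping, compare [Güntürk, 2005].

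**Lemma 3.4.** *For every $m\ge2$ there is a ladder with $m$ rungs and $L\le Cm^2$ such that one fixed Turing machine computes the coefficient of $X^a$ in $P_j$ from $m,j,a$ in space $O(\log m)$.*

*Proof.* Let $K=2^{15}m$ and

$$F(X)=(1-X^K)^2-5(1-X)=-4+5X-2X^K+X^{2K}.$$

1. *The leak.* We have $K\eta(1-K\eta/2)\le1-(1-\eta)^K\le K\eta$ for $\eta\in[0,1]$. Hence $F(1-\eta)\le0$ at $\eta=5/K^2$, and $F(1-\eta)\ge0$ at $\eta=10/K^2$. Choose a root $\gamma=1-\eta$ with $\eta$ between these values. Let $L$ be the largest integer with $\gamma^L\ge1/2$. Then $\mu\le3/4$ and $K^2/20-1\le L\le K^2$.

2. *Real coefficients.* Put $\tilde F(X)=F(1/X)$, $G=1-F\tilde F/256$ and $\nu=256m$. On the unit circle $|F|\le12$, so $0\le G\le1$. On the arc where $|1-X|\ge1$ we have $|F|\ge5-4=1$, so $G^\nu\le e^{-m}$ there. For $j\le m$ it follows that $|(1-X)^jG^\nu|\le1$ on the whole circle. All coefficients of the Laurent polynomial $(1-X)^jG^\nu$ thus lie in $[-1,1]$.

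3. *Rounding.* Define

   $$Y_j=(1-X)^j\,\frac{\tilde F}{256}\sum_{t<\nu}G^t,$$

   so that $FY_j=(1-X)^j(1-G^\nu)$. Rounding down coefficientwise, put

   $$Q_j:=(1-X)^j-F\lfloor Y_j\rfloor=(1-X)^jG^\nu+F\,(Y_j-\lfloor Y_j\rfloor).$$

   The first expression shows that $Q_j$ has integer coefficients and that $Q_j(\gamma)=\eta^j$. The second bounds the coefficients by $1+12$ in absolute value. The exponents of $Q_j$ lie in $[-2K\nu,2K\nu+m]$. So $P_j:=X^{2K\nu}Q_j$ is a polynomial of degree at most $1025Km<L$, and $r_{j+1}/r_j=\eta\le1/4$.

4. *Computation.* We have

   $$256^\nu Y_j=(1-X)^j\tilde F\sum_{t<\nu}256^{\nu-1-t}(256-F\tilde F)^t.$$

   This is a sum of $O(m)$ products of $O(m)$ explicit integer Laurent polynomials. Sums and products of lists of binary integers are computable in logarithmic space [Chiu et al., 2001; Hesse et al., 2002]. The same follows for polynomials, by clearing negative exponents and substituting a large power of two for $X$. Division by $256^\nu$ with rounding is a binary shift. Finally, a fixed number of logarithmic-space computations can be composed in logarithmic space. □

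**Definition 3.3.** A **program** on $m$ cells $c_1,\dots,c_m\in\{0,1\}$, with given initial contents, is a fixed list of operations of three kinds:

- set $c_a$ to a Boolean function of two cells;
- *compare*: set $c_a:=H\big(x_j-(1-\mu)\sum_{l=1}^mc_l\mu^{l-1}+\zeta\big)$, where $\zeta$ is an unspecified error with $|\zeta|\le2\mu^m$;
- add $wc_a$ to the result, for a real constant $w$.

**Lemma 3.5.** *Given a ladder with $m$ rungs and length $L$, a program with $J$ operations is executed in $2JmL$ steps by a register machine whose size depends only on $d$. This holds for all $x\in[0,1]^d$ and all starting values of the input registers in $[0,1]$.*

*Proof.* Divide time into *rounds* of $m$ *slots*, each of $L$ steps. Slot $j$ serves cell $m+1-j$. To *play* $wP_j$ into a register means to add $w$ times the coefficients of $P_j$ during the slot, highest degree first. For a register that does not receive $x$, the effect of the slot is $\rho\mapsto\mu\rho+wr_j$.

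1. *Reading.* Encode the bit served by slot $j$ as $e_j\in\{-1,1\}$. At the start of a round, one memory register holds

   $$\sum_{j=1}^me_jr_j\mu^{-j} \tag{2}$$

   and a second holds $0$. The initial contents of the cells are stored in this form. Suppose that at the start of slot $j$ the first register holds $\mu^{j-1}\sum_{l\ge j}e_lr_l\mu^{-l}$. Each term is at most half the preceding one in absolute value, so the sign of the register is $e_j$. The machine reads this sign and plays $-e_jP_j$. This leaves exactly $\mu^j\sum_{l>j}e_lr_l\mu^{-l}$. By induction all bits are read correctly, and the register ends the round at $0$.

2. *Writing.* In the same slot the machine chooses a new bit $e_j'$ and plays $\mu^{-m}e_j'P_j$ into the second register. At the end of the round this register holds (2) with $e'$ in place of $e$. The two registers then exchange roles.

3. *Comparing.* In the last step of each slot, subtract $1-\mu$ from every input register if the cell just written contains $1$. These subtractions, after decay, never total more than $1$. So the input registers stay in $[-1,1]$. A round maps input register $j$ from $\rho$ to

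   $$x_j-(1-\mu)\sum_{l=1}^mc_l\mu^{l-1}+\mu^m(\rho-x_j).$$

   Its sign is an admissible outcome of the comparison.

Each operation takes two rounds. The first rewrites all cells unchanged and copies the operands into the finite control. The signs of the input registers are observed at the start of the second. That round writes the new value of $c_a$, or outputs $c_a$ at a predetermined step.

Each letter of the score gives the current coefficient of the ladder, the boundaries of slots and rounds, the parity of the round and the kind of operation. It also says whether the current cell is an operand or the target. The number of letters and states therefore depends only on $d$. □

The digits are found by a greedy expansion in base $1/\mu$, as in the encoders of [Daubechies et al., 2006].

**Lemma 3.6.** *Let $k\le m$ and $j\in[d]$. There is a list of $3k$ operations that changes only $c_1,\dots,c_k$ and achieves*

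$$\Big|x_j-(1-\mu)\sum_{l=1}^kc_l\mu^{l-1}\Big|\le3\mu^k\qquad\text{for all }x\in[0,1]^d.$$

*Proof.* Clear the first $k$ cells. For $l=1,\dots,k$, set $c_l:=1$ and then overwrite $c_l$ by the comparison with $x_j$. The cells beyond $k$ contribute at most $\mu^k-\mu^m$ to a comparison. Together with $\zeta$ they cause an error of at most $\epsilon:=2\mu^k$.

Let $D_l=x_j-(1-\mu)\sum_{a\le l}c_a\mu^{a-1}$. We claim $-\epsilon\le D_l\le\mu^l+\epsilon$, which holds for $l=0$. If the $l$-th comparison returns $1$, it gives the lower bound, and $D_l=D_{l-1}-(1-\mu)\mu^{l-1}\le\mu^l+\epsilon$. Otherwise $D_l=D_{l-1}<(1-\mu)\mu^{l-1}+\epsilon\le\mu^l+\epsilon$, since $\mu\ge1/2$. □

*Proof of Theorem 3.1.* Apply Lemma 3.6 with $k=m$, and output each cell $c_l$ with weight $(1-\mu)\mu^{l-1}$. This program has $4m$ operations and error at most $3\mu^m$.

With the ladder of Lemma 3.3 it runs in $24m^3$ steps by Lemma 3.5. Lemmas 3.2(1) and 3.1 then give part 1.

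With the ladder of Lemma 3.4 it runs in $O(m^4)$ steps. Each letter of the score is computable from its index and the integers $m,L$ in space $O(\log m)$. Lemmas 3.2(2) and 3.1 give part 2. □

*Proof of Theorem 3.2.*

1. We use the ladder of Lemma 3.4. Apply Lemma 3.6 to each coordinate with $k'=3k+7$ digits, so that $3\mu^{k'}\le2^{-k-1}$, and copy the digits to other cells.

   A circuit of size polynomial in $k$ converts these digits into a point of $G_k^d$ within $2^{1-k}$ of $x$. It adds rounded values of the constants $(1-\mu)\mu^{l-1}$ with total error at most $2^{-k-1}$, and rounds down to $G_k$. Its size bound does not depend on $\mu$. Compose it with an optimal circuit for $f$. We obtain a NAND circuit whose output is within $(\Gamma+1)2^{1-k}$ of $f(x)$. Pad it to $S$ wires, where $S$ is polynomial in $k+S_f(k)$ and chosen independently of $\mu$.

   Number the wires $y_1,\dots,y_S$ topologically, inputs first. Reserve a cell for each wire. Store in further cells the bits $e_{gh}$ that say whether wire $h$ enters gate $g$. For each gate in turn, the program evaluates

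   $$y_g=\neg\bigwedge_{h<g}(y_h\vee\neg e_{gh}).$$

   Finally it outputs each wire with its binary place value, or with weight $0$ if it is not an output wire. This takes $m=O(S^2)$ cells and $O(m)$ operations.

   The circuit enters only through the initial contents and the output weights, and neither is part of the score. The score is thus computable in space $O(\log m)$ from $m,L,S,k$. Lemmas 3.5, 3.2(2) and 3.1 complete the proof.

2. By the computation of Lemma 2.1, applied in each layer, every spike on an input from $G_k^d$ is a linear threshold function of the $dk$ input bits and of the spikes computed before it. Round the output down to $G_k$, clipping if necessary. Each of its $k$ digits is a threshold function of the spikes and the preceding digits. The rounded output is within $2^{1-k}$ of $f(x)$.

   A threshold function of $D$ bits has integer weights with $O(D\log D)$ bits each [Muroga, 1971], and hence a circuit of size polynomial in $D$. We need only $MT+k$ such functions. □

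*Proof of Corollary 3.1.* Part 1 combines the two parts of Theorem 3.2 with $k=\lfloor\log(1/\varepsilon)\rfloor$. The equivalence in part 2 follows from the same two statements.

If $f$ is analytic, divide the cube into finitely many dyadic subcubes on which its Taylor series converge geometrically. Truncating at degree $O(k)$ and rounding the coefficients to $O(k)$ bits gives circuits of polynomial size. □

## 4 Complexity of input partitions

We now bound the number of regions for arbitrary weights and arbitrary $\alpha,\beta\in[0,1]$.

**Theorem 4.1.** *There are absolute constants $c,C,n_*,T_*>0$ with the following properties.*

1. *For all $n,T\ge1$,*
$$\log N(n,T)\le\log N_p(n,T)\le Cn^2T^{1/3}\log(2nT).$$
2. *For $n\ge n_*$ and $T\ge T_*$,*
$$\log N_p(n,T)\ge cT^{1/3}\qquad\text{and}\qquad\log N(n,T)\ge T^c.$$

*The lower bounds are attained with one layer, one input coordinate and $\alpha=0$.*

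The upper bound is proved in two stages. We first count the spike trains that can occur in a short window from any initial state. We then show that a neuron can depend on fine digits of its input three times in one window only if that window's spike train nearly determines the input. Both stages use the following estimate, which is uniform in the two leaks.

**Lemma 4.1.** *Let $1\le t_1<t_2<t_3\le\ell$, and let $\xi=(u,i,y)$ satisfy $|\varphi_{t_a}(\xi)|\le\delta$ for $a=1,2,3$. Then*

$$|y|\le4\delta\qquad\text{and}\qquad|\varphi_t(\xi)|\le4\ell^2\delta\quad\text{for }t_3\le t\le\ell .$$

*Proof.* In (1) we have $I(t+1)-I(t)=\alpha(I(t)-I(t-1))$, so $I$ is monotone. Moreover,

$$P(t_2)-\beta^{t_2-t_1}P(t_1)=\sum_{t_1<t\le t_2}\beta^{t_2-t}I(t).$$

The weights on the right are nonnegative and sum to at least $1$. So a weighted average of $I$ over $(t_1,t_2]$ has absolute value at most $2\delta$. The same holds over $(t_2,t_3]$. By monotonicity, $I(t_2)$ and $I(t_2+1)$ lie between these two averages. Hence

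$$|y|=|I(t_2+1)-\alpha I(t_2)|\le4\delta.$$

It follows that $|I(t)|\le2\delta+4\delta(t-t_2)\le4\ell\delta$ for $t_2\le t\le\ell$. Therefore $|P(t)|\le\delta+(t-t_3)4\ell\delta\le4\ell^2\delta$ for $t_3\le t\le\ell$. □

**Proposition 4.1.** *Fix $\alpha,\beta,\vartheta,V,v,b$ and the pacemaker. As $\xi_1,\dots,\xi_n\in\mathbb R^3$ and $s(0)\in\{0,1\}^n$ vary freely, the number of spike trains $(s(0),\dots,s(\ell))$ is at most $\mathcal M(\ell)$, where*

$$\log\mathcal M(\ell)=Cn^{3/2}\ell^{1/2}\log^{3/2}(2n\ell).$$

*Proof.* We may assume that $\ell$ is a power of two. We describe a deterministic sequence of questions about the unknown $(\xi_1,\dots,\xi_n,s(0))$ whose answers determine the spike train. It then suffices to count the possible sequences of answers. At any moment, let $\Omega_j$ be the set of values of $\xi_j$ compatible with the answers so far.

We first ask for $s(0)$. For each neuron $j$ we then *examine* dyadic blocks of $[\ell]$, beginning with $[\ell]$ itself. An examination succeeds or fails, and after a failure both halves of the block are examined. A block starting at time $t_0$ is examined once $s(0),\dots,s(t_0-1)$ are known for all neurons.

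1. *Examining a block $B$ for neuron $j$.* For $t\in B$, let $\Theta(t)$ be the set of thresholds $\theta_j(t;\sigma)$, where $\sigma$ ranges over all binary trains that agree with the known spikes before $B$. By Lemma 2.1, the difference of two elements of $\Theta(t)$ is a signed sum of the $(n+1)|B|$ numbers

   $$V_{jh}\kappa(r),\quad\vartheta\beta^{r+1}\qquad(h\in[n],\ 0\le r<|B|). \tag{3}$$

   These numbers depend only on $j$ and the length of $B$.

   Let $J(t)$ be the smallest closed interval containing $\varphi_t(\Omega_j)$. If $\Theta(t)$ meets $J(t)$, let $\theta^-(t)$ and $\theta^+(t)$ be the least and greatest elements of the intersection. We ask, for all such $t\in B$ at once, which of the inequalities $\varphi_t(\xi_j)\ge\theta^\pm(t)$ hold. These are at most $2\ell$ half-spaces in $\mathbb R^3$, so there are $O(\ell^3)$ possible answers.

   Call $t$ *undecided* if $\theta^-(t)\le\varphi_t(\xi_j)<\theta^+(t)$. At every other time in $B$ we now know how $\varphi_t(\xi_j)$ compares with every element of $\Theta(t)$. At those times $s_j(t)$ is a known function of the earlier spikes.

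2. *Success.* If there are at most two undecided times, we ask for $s_j$ at these times, and the examination succeeds. Blocks of length at most two always succeed. So every time $t$ lies in a successful block of every neuron, and $s(t)$ becomes known by induction on $t$.

3. *Failure.* Otherwise let $t_1<t_2<t_3$ be the first three undecided times, and put

   $$\Delta=\max_a\big(\theta^+(t_a)-\theta^-(t_a)\big)>0 .$$

   Divide each interval $[\theta^-(t_a),\theta^+(t_a))$ into $16\ell^2$ equal parts, and ask which part contains $\varphi_{t_a}(\xi_j)$. Apply Lemma 4.1 to differences of points of the new set $\Omega_j$. It shows that from now on $\varphi_t(\Omega_j)$ has diameter at most $\Delta/4$ for every $t\ge t_3$.

4. *Counting failures.* Fix $j$ and a block length $\lambda$. By step 3, each failure at this length has a value of $\Delta$ at most a quarter of the preceding one. All these values are signed sums of the numbers (3). By Lemma 2.2 there are at most $Cn\lambda\log(2n\ell)$ such failures. There are also at most $\ell/\lambda$, the number of blocks of this length. Summing over powers of two, neuron $j$ has at most

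   $$\sum_\lambda\min\{\ell/\lambda,\ Cn\lambda\log(2n\ell)\}\le C\sqrt{n\ell\log(2n\ell)}$$

   failures.

For each neuron, the number of examinations is one more than twice the number of failures. Each examination has at most $(2\ell)^C$ outcomes. Taking the product over all examinations and neurons, and over the $2^n$ values of $s(0)$, proves the claim. □

**Remark 4.1.** For paced layers of sufficiently large fixed width, the exponent $1/2$ is sharp. With the ladder of Lemma 3.3, the first round in Lemma 3.5 distinguishes $2^m$ initial potentials in $O(m^2)$ steps. The smaller exponent in Theorem 4.1 arises because the initial state is fixed and only the persistent input varies.

*Proof of Theorem 4.1.* For part 2, a function within $\varepsilon$ of the identity on $[0,1]$ takes at least $1/(2\varepsilon)$ values. Apply Theorem 3.1 with the largest $m$ that the latency allows, and use monotonicity in $n$ and $T$.

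For part 1, fix a paced network. We let $y=Wx$ range over all of $\mathbb R^n$, which can only increase the number of spike trains. Since the initial state is fixed, Lemma 2.1 gives

$$p_j(t)-\vartheta=\chi(t)\big(y_j-g_j(t;s)\big),\qquad g_j(t;\sigma):=\frac{\theta_j(t;\sigma)-\varphi_t(u_j(0),i_j(0),0)}{\chi(t)}, \tag{4}$$

where $\chi(t)=\varphi_t(0,0,1)\in[1,T^2]$. Fix $\ell\le T$, and divide $[T]$ into $\lceil T/\ell\rceil$ windows of length at most $\ell$.

1. *Three near ties locate the input.* Let $t_1<t_2<t_3$ be times counted from the start of a window. By Lemma 4.1, the last coordinate of $\xi$ is a linear function of $(\varphi_{t_a}(\xi))_{a=1}^3$ of norm at most $4$ with respect to the maximum norm. Extend it to a linear form $\Lambda$ on $\mathbb R^3$ with the same bound.

   Apply Lemma 2.1 to the layer restarted at the beginning of the window. Let $\hat y$ be the value of $\Lambda$ on the resulting three thresholds of neuron $j$. Then

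   $$|y_j-\hat y|\le4\max_a|p_j(t_a)-\vartheta|. \tag{5}$$

   The number $\hat y$ depends only on $j$, the window, the three times, and the spikes in the window together with the spike vector just before it. By Proposition 4.1, the set $Y_j$ of all values $\hat y$ that occur satisfies $|Y_j|\le T^4\mathcal M(\ell)$.

2. *A grid for each neuron.* Fix $\hat y\in Y_j$ and $t\in[T]$. As $\sigma$ varies, $g_j(t;\sigma)-\hat y$ is a signed sum of $(n+1)T+1$ fixed numbers. By Lemma 2.2, the distances $|g_j(t;\sigma)-\hat y|$, over all $t$ and $\sigma$, meet at most $CnT^2\log(2nT)$ scales.

   For each such scale $[2^k,2^{k+1})$, place a grid of mesh $2^k/(8T^2)$ on $[\hat y-2^{k+1},\hat y+2^{k+1}]$, endpoints included. Let $Z_j$ be the union of $Y_j$ and all these grids, for all $\hat y\in Y_j$. Then

   $$|Z_j|\le(2nT)^C\mathcal M(\ell).$$

   The set $Z_j$ divides $\mathbb R$ into at most $2|Z_j|+1$ *pieces*, namely its points and the open intervals of its complement.

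3. *Critical times are rare.* Fix a piece $A_j$ for every $j$, and let $y\in\prod_jA_j$. Call $t$ *critical* for $j$ if $A_j$ is an open interval containing $g_j(t;s)$. We claim that each window contains at most two critical times for $j$.

   Suppose it contains three. Take the corresponding $\hat y$ from step 1, and let $g\in A_j$ be the threshold at one of the three times. Since $\hat y\in Z_j$, we have $g\ne\hat y$. Say $2^k\le|g-\hat y|<2^{k+1}$. The grid for this scale forces $|A_j|\le2^k/(8T^2)$.

   By (4), $|p_j-\vartheta|\le T^2|A_j|$ at all three times. Now (5) gives

   $$2^k\le|g-y_j|+|y_j-\hat y|\le(1+4T^2)|A_j|\le\tfrac58\,2^k,$$

   a contradiction.

4. *Counting.* Given the pieces, the earlier spikes determine whether $t$ is critical for $j$. If it is not, they also determine $s_j(t)$. A spike train is therefore specified by the pieces and at most $2n\lceil T/\ell\rceil$ further bits. Writing $\tau=\log(2nT)$, we obtain

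   $$\log N_p(n,T)\le Cn\tau+n\log\mathcal M(\ell)+2n\lceil T/\ell\rceil\le Cn^{5/2}\ell^{1/2}\tau^{3/2}+2n\lceil T/\ell\rceil .$$

If $T^{2/3}\ge n\tau$, choose $\ell=\lceil T^{2/3}/(n\tau)\rceil$. Both terms are then $O(n^2T^{1/3}\tau)$. Otherwise the trivial bound $\log N_p(n,T)\le nT$ is already at most $n^2T^{1/3}\tau$. □

**Corollary 4.1.** *Fix $n$ and a nonconstant continuous $f:[0,1]^d\to\mathbb R$. As $\varepsilon\to0$, every network with first-layer width $n$, of any depth and paced or not, that approximates $f$ uniformly within $\varepsilon$ has latency*

$$T=\Omega\!\left(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{3}\right).$$

*For the identity on $[0,1]$, a paced layer of width $n_*$ achieves $T=O(\log^3(1/\varepsilon))$.*

*Proof.* The range of $f$ is an interval of positive length, so the network must take $\Omega(1/\varepsilon)$ values. Apply Theorem 4.1(1). The last statement is Theorem 3.1(1). □

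## 5 Open questions

With direct encoding we have determined the type of growth, but not its exponent. The constant $c$ depends on the running time of the algorithm in Lemma 3.4, and we have not computed it. The exponent $1/3$ would follow if a network of bounded width could generate a ladder of length $m^{1+o(1)}$ with slowdown $m^{o(1)}$. Conversely, any upper bound with a smaller exponent must use the absence of a pacemaker.

We have also not determined the least width at which superpolynomial growth occurs. Our lower bounds say nothing about a leak that stays fixed as $T$ grows, or about noisy potentials.
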